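\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Vicious Random Walk with a Wall: \\
Dynamical Correlations from the Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\bf Abstract
\end{center}
\noindent
We give a short proof of Nagao's theorem on $N$ Brownian particles
which leave the origin together and avoid each other and a wall until a
time $T$. Their dynamical correlation functions are quaternion
determinants. The kernel is obtained from one function, computed at the
final time, by forward and backward heat flow. Its scaling limit at the
wall then follows from the power series of the Laguerre polynomials and
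dominated convergence. No skew orthogonal polynomials or infinite
Laguerre expansions are needed. The proof covers even and odd $N$ and
includes the time $T$ itself. We also prove the equivalence with the
Bogoliubov-deGennes matrix model for the crossover between the classes
$CI$ and $C$.

\section{Introduction}

Fisher's vicious walkers \cite{MEF} are random walkers on a line which
are forbidden to meet. When a wall confines them to a half line, their
diffusion scaling limit is a system of nonintersecting Brownian meanders
\cite{KTNK}. Nagao \cite{N} found all the dynamical correlation
functions of this system and related it to the Bogoliubov-deGennes
random matrices of Altland and Zirnbauer \cite{AZ}. Our purpose is to
reach his results by a shorter route.

For $s,x,y>0$, the heat kernel with an absorbing wall is
\begin{equation}
p_s(x,y)=\frac{1}{\sqrt{2\pi s}}
\left[\e^{-(x-y)^2/2s}-\e^{-(x+y)^2/2s}\right].
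\end{equation}
Put $W=\{0<x_1<\cdots<x_N\}$ and
$h(x)=\prod_jx_j\prod_{j<k}(x_k^2-x_j^2)$. The walkers
$Y(t)=(Y_1(t),\dots,Y_N(t))$ start at the origin and are conditioned to
stay in $W$ until time $T$. As in Refs.~\cite{N,KTNK}, this means that
their positions at times $0<t_1<\cdots<t_M=T$ have a joint density on
$W^M$ proportional to
\begin{equation}
h(x^1)\,\e^{-|x^1|^2/2t_1}\prod_{m=1}^{M-1}
\det\left[p_{t_{m+1}-t_m}(x^m_j,x^{m+1}_k)\right]_{j,k=1,\dots,N}.
\label{MODEL}
\end{equation}
It is convenient to count time backwards from $T$. Mark $n$ distinct
space-time points $(T-s_a,x_a)$, with $0\le s_a<T$ and $x_a>0$. Several
of them may share the same time. The dynamical correlation function is
\begin{equation}
\rho=\E\prod_{a=1}^n\sum_{j=1}^N\delta\bigl(Y_j(T-s_a)-x_a\bigr).
\label{RHO}
\end{equation}

Nagao's theorem has three parts.
\begin{itemize}
\item[(i)] For every $N$, $\rho$ is a quaternion determinant whose
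kernel is given explicitly by Laguerre polynomials.
\item[(ii)] As $N\to\infty$ with $s_a$ on the scale $T/N$ and $x_a$ on
the scale $\sqrt{T/N}$, the kernel has a limit given by integrals of
Bessel functions. This limit interpolates between the classes $CI$
and $C$.
\item[(iii)] After a reversal of time and a rescaling, the walkers are
distributed as the positive eigenvalues of a parametric
Bogoliubov-deGennes matrix.
\end{itemize}

The derivation in Ref.~\cite{N} follows the method of Forrester, Nagao
and Honner \cite{FNH}. It starts from a general quaternion determinant
formula and from known skew orthogonal polynomials. These are expanded in
the eigenfunctions of the time evolution, and the matrix of coefficients
is inverted. The dual functions become infinite Laguerre series, and
four families of functions are then analyzed asymptotically. Katori and
Tanemura \cite{KT07} carried out this program for a two-parameter family
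of processes containing the present one, taking $N$ even and, in the
limit, times before $T$. Borodin and Rains \cite{BR} gave a simple linear
algebraic proof of the general formula, on finite sets and for even $N$.
It leaves the evaluation of the kernel and of its limit to be done.

We avoid these calculations by never diagonalizing the time evolution.
In the original coordinates, time enters the kernel only through Gaussian
averages which do not depend on $N$. It is therefore enough to find one
function at time $T$, which takes an integration by parts, and to pass
to the limit in that function.

Most of the individual tools are known. The bordered Pfaffian in \S 2 is
a continuous form of Stembridge's \cite{STEM}; see also
Ref.~\cite[Appendix A]{KIE}. The point at infinity used for odd $N$ is a
version of de Bruijn's bordering \cite{DB}; compare Forrester and Mays
\cite{FM}. Widom \cite{WID} showed how to write orthogonal ensemble
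kernels as finite rank perturbations of unitary ones without skew
orthogonal polynomials. The ensemble which occurs here at time $T$ was
expressed through the same Laguerre kernel as ours by Forrester and
Rains \cite{FR}. Heat kernels with imaginary argument appear in Katori
and Tanemura's determinantal kernels; see Ref.~\cite[\S 1]{KAT}. Our
contribution is to combine these tools into a direct proof of (i) and
(ii). The proof of (iii) is assembled from known ideas, credited in \S 5.

In \S 2 we state the quaternion determinant formula and reduce it to the
final time. In \S 3 we compute the one remaining function. The limit
$N\to\infty$ is taken in \S 4, and the matrix model is treated in \S 5.

\section{Dynamical Correlation Functions}

\subsection{Quaternion Determinant Expressions}

Let $\zeta$ be a standard Gaussian variable. For $s>0$ define the forward
and backward heat flows
\begin{equation}
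P_sf(x)=\int_0^\infty p_s(x,y)f(y)\,\dd y,\qquad
P_{-s}f(x)=\E f(x+i\sqrt{s}\,\zeta),
\label{FLOW}
\end{equation}
and let $P_0$ be the identity. The backward flow will act only on odd
entire functions. With the Laguerre polynomials $L_j=L_j^{(0)}$, put
\begin{align}
K(x,y)&=\frac{2y}{T}\sum_{j=0}^{N-1}\ell_j(x)\ell_j(y),\qquad
\ell_j(x)=L_j(x^2/T)\,\e^{-x^2/2T},\label{K}\\
S(x,y)&=K(x,y)-\frac12K(0,y)\left[1-\int_0^xK(0,z)\,\dd z\right],
\label{S}\\
D(x,y)&=\frac12\,\partial_xS(x,y),\qquad
I(x,y)=\sgn(y-x)-2\int_x^yS(x,z)\,\dd z,\label{DI}
\end{align}
where $\sgn 0=0$. Let $G_{ab}=p_{s_a-s_b}(x_a,x_b)$ if $s_a>s_b$, and
$G_{ab}=0$ otherwise. The time dependent kernel is
\begin{equation}
\begin{aligned}
D_{ab}&=(P_{-s_a}\otimes P_{-s_b})D\,(x_a,x_b),\\
S_{ab}&=(P_{s_a}\otimes P_{-s_b})S\,(x_a,x_b)-G_{ab},\\
I_{ab}&=(P_{s_a}\otimes P_{s_b})I\,(x_a,x_b).
\end{aligned}
\label{KERNEL}
\end{equation}
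Part (i) is the following statement.

\medskip\noindent
{\it For every $N\ge1$ and all distinct marked points with
$0\le s_a<T$ and $x_a>0$,}
\begin{equation}
\rho={\rm Tdet}\begin{bmatrix}S_{ab}&I_{ab}\\D_{ab}&S_{ba}
\end{bmatrix}_{a,b=1}^n
=\Pf\begin{bmatrix}D_{ab}&S_{ba}\\-S_{ab}&-I_{ab}
\end{bmatrix}_{a,b=1}^n.
\label{MAIN}
\end{equation}

The second equality is Dyson's relation between quaternion determinants
and Pfaffians \cite{DYQ}, and may be taken as the definition of Tdet. For
any $\lambda\ne0$ the Pfaffian is unchanged by
\begin{equation}
(D_{ab},I_{ab})\longrightarrow(\lambda D_{ab},\lambda^{-1}I_{ab}),
\label{GAUGE}
\end{equation}
since this multiplies the rows and columns alternately by $\lambda^{1/2}$
and $\lambda^{-1/2}$.

\subsection{A Bordered Determinant}

Let $V_t$ be the space of functions $x\,q(x^2)\,\e^{-x^2/2t}$, where $q$
is a real polynomial of degree less than $N$. It is spanned by the first
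$N$ derivatives of odd order of $\e^{-x^2/2t}$, hence by
\[
\int_0^\infty k^{2j+1}\e^{-tk^2/2}\sin kx\,\dd k,\qquad 0\le j<N.
\]
Now $P_{\pm s}\sin kx=\e^{\mp sk^2/2}\sin kx$. So for $0\le s'\le s<T$
the flow $P_{-s}$ maps $V=V_T$ onto $V_{T-s}$, and
$P_{s-s'}P_{-s}=P_{-s'}$ on $V$. Fix any basis $f_1,\dots,f_N$ of $V$. By
the Vandermonde formula, the factor $h(x^1)\e^{-|x^1|^2/2t_1}$ in
(\ref{MODEL}) may be replaced by $\det[P_{t_1-T}f_i(x^1_j)]$.

We integrate (\ref{MODEL}) in chronological order, inserting the delta
functions of (\ref{RHO}) as their times are reached. At every stage the
result, as a function of the current positions $y$, has the form
\[
\Psi(y)=\pm\det[\Phi(y_1),\dots,\Phi(y_N),C]
\]
with a column vector $\Phi$ and a constant matrix $C$, which is empty at
the start. Indeed, both operations preserve this form. Since $\Psi$ is
antisymmetric,
\[
\int_W\Psi(x)\det[p_s(x_j,y_k)]\,\dd x
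=\int_{(0,\infty)^N}\Psi(x)\prod_jp_s(x_j,y_j)\,\dd x,
\]
so a time step replaces $\Phi$ by $P_s\Phi$. Marking distinct points
$x_1,\dots,x_k$ at the current time adds a border:
\[
\det[\Phi(y_j),C]\prod_{a=1}^k\sum_{j=1}^N\delta(y_j-x_a)
=(-1)^k\det\begin{bmatrix}\Phi(y_j)&C&\Phi(x_b)\\
\delta(y_j-x_a)&0&0\end{bmatrix}.
\]
To see this, expand the right side along its last $k$ rows. In the term
with $y_{j_a}=x_a$, exchange column $j_a$ with the $a$-th new column, for
each $a$.

At time $T$ we arrive at
\begin{equation}
Z\rho=(-1)^n\int_W\det\begin{bmatrix}f_i(y_j)&(u_b)_i\\
\mu_a(y_j)&G_{ab}\end{bmatrix}\dd y,\qquad
Z=\int_W\det[f_i(y_j)]\,\dd y.
\label{BORDER}
\end{equation}
Here $(u_b)_i=P_{-s_b}f_i(x_b)$ and $\mu_a(y)=p_{s_a}(x_a,y)$, with
$\mu_a=\delta_{x_a}$ if $s_a=0$. The constant $Z$ is nonzero because
$h>0$ on $W$.

\subsection{The Case $N$ Even}

For finite signed measures on $(0,\infty]$, and in particular for
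integrable functions, define the antisymmetric product
\begin{equation}
\langle\mu,\nu\rangle=\iint\sgn(y-x)\,\mu(\dd x)\,\nu(\dd y).
\end{equation}
For $N$ even, measures $\nu_1,\dots,\nu_{N+n}$ and an $(N+n)\times n$
matrix $C$, we have
\begin{equation}
\int_{y_1<\cdots<y_N}\det[\nu_i(\dd y_j),C]
=(-1)^{n(n-1)/2}\Pf\begin{bmatrix}\langle\nu_i,\nu_j\rangle&C\\
-C^{\rm T}&0\end{bmatrix}.
\label{BRUIJN}
\end{equation}
For $n=0$ this is de Bruijn's formula \cite{DB}. It follows by
integrating $\prod_{i<j}\sgn(y_j-y_i)=\Pf[\sgn(y_j-y_i)]$ against
$\prod_i\nu_i(\dd y_i)$. Both sides of this identity vanish when two
points coincide, so atoms are allowed. For $n>0$, both sides of
(\ref{BRUIJN}) are multilinear and alternating in the columns of $C$, and
both change sign when two indices $i$ are exchanged. We may therefore
take the columns of $C$ to be the last $n$ unit vectors, which gives back
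the case $n=0$.

Put $Q_{ij}=\langle f_i,f_j\rangle$ and
$(v_a)_i=\langle f_i,\mu_a\rangle$. Since $\Pf Q=Z\ne0$, the
antisymmetric matrix $R=-Q^{-1}$ exists. Apply (\ref{BRUIJN}) to
(\ref{BORDER}), and move the index of the $a$-th constant column to just
before that of $\mu_a$. This permutation has sign $(-1)^{n(n+1)/2}$,
which cancels the other signs. The block elimination
\begin{equation}
\Pf\begin{bmatrix}Q&B\\-B^{\rm T}&A\end{bmatrix}
=\Pf Q\;\Pf(A-B^{\rm T}RB),
\label{SCHUR}
\end{equation}
followed by (\ref{GAUGE}) with $\lambda=-1$, now gives (\ref{MAIN}) with
\begin{equation}
D_{ab}=u_a^{\rm T}Ru_b,\quad
S_{ab}=v_a^{\rm T}Ru_b-G_{ab},\quad
I_{ab}=\langle\mu_a,\mu_b\rangle-v_a^{\rm T}Rv_b.
\label{ABSTRACT}
\end{equation}

The dependence on time can be read off. Let $u_i(x)=f_i(x)$ and
$v_i(x)=\langle f_i,\delta_x\rangle$. Then $u_a=P_{-s_a}u(x_a)$ and
$v_a=P_{s_a}v(x_a)$. Moreover $v'=2u$ and $v(x)^{\rm T}Rv(x)=0$. Hence
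(\ref{ABSTRACT}) is given by (\ref{DI}) and (\ref{KERNEL}), provided that
we take
\begin{equation}
S(x,y)=v(x)^{\rm T}R\,u(y).
\label{SABS}
\end{equation}

\subsection{The Case $N$ Odd}

Insert in (\ref{BORDER}) a row $f_{N+1}=\delta_\infty$, with
$u_{N+1}=0$, and a column for a new variable
$y_{N+1}\in(y_N,\infty]$. The new row vanishes outside the new column, so
both integrals are unchanged. The argument of \S 2.3 now applies with
$N+1$ in place of $N$. The relation $v'=2u$ still holds, since
$v_{N+1}=-1$.

\section{Description in terms of the Laguerre Polynomials}

It remains to show that (\ref{SABS}) equals (\ref{S}). Let $\hat V=V$ for
even $N$, and $\hat V=V\oplus\mathbb{R}\delta_\infty$ for odd $N$. Since
$QR^{\rm T}=1$, the measure $\sigma_x=\sum_j(v(x)^{\rm T}R)_jf_j$ is the
unique element of $\hat V$ such that
\begin{equation}
\langle\sigma_x,f\rangle=\langle\delta_x,f\rangle
\qquad\mbox{for all }f\in\hat V.
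\label{PROJ}
\end{equation}
The function (\ref{SABS}) is its component in $V$. We solve (\ref{PROJ})
directly.

Let $U$ be the span of $\ell_0,\dots,\ell_{N-1}$. Multiplication by $x$
and differentiation both map $U$ bijectively onto $V$. Write
$K_x=K(x,\cdot)\in V$. The orthonormality of the $L_j$ says that
\begin{equation}
\int_0^\infty K_x(y)F(y)\,\dd y=F(x),\qquad F\in U,
\label{REP}
\end{equation}
and this property determines $K_x$ within $V$. Put
$m(x)=\int_0^\infty K_x(y)\,\dd y$, so that $m\in U$. From $L_j(0)=1$ and
$\int_0^\infty L_j(z)\e^{-z/2}\dd z=2(-1)^j$ we get $m(0)=1-(-1)^N$.

Write $f\in V$ as $f=-F'$ with $F\in U$. Then
$\langle\delta_x,f\rangle=2F(x)-F(0)$, and (\ref{REP}) gives
\begin{equation}
\begin{gathered}
\langle\delta_x-K_x,f\rangle=-(1-m(x))F(0),\\
\langle K_0,f\rangle=(1+(-1)^N)F(0),\qquad
\langle\delta_\infty,f\rangle=-F(0).
\end{gathered}
\label{THREE}
\end{equation}
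All three are multiples of $F(0)$. The solution of (\ref{PROJ}) is
therefore
\begin{equation}
\sigma_x=K_x+(1-m(x))\times\begin{cases}
-\frac12K_0,&N\mbox{ even},\\[2pt]
\frac12K_0+\delta_\infty,&N\mbox{ odd}.\end{cases}
\label{SIGMA}
\end{equation}
For odd $N$ we must also test against $\delta_\infty$. As $m(0)=2$, we
have $\langle\sigma_x,\delta_\infty\rangle=m(x)+(1-m(x))=1$, as required.

Finally, $xK(x,y)=yK(y,x)$ and (\ref{REP}) show that
$\int_0^\infty mf=\int_0^\infty f$ for every $f\in V=xU$. Hence
\[
\int_0^\infty m'F=-m(0)F(0)-\int_0^\infty F'=(-1)^NF(0),\qquad F\in U.
\]
Thus $m'=(-1)^NK_0$, that is,
$(-1)^N(1-m(x))=1-\int_0^xK(0,z)\,\dd z$. Substituting this into
(\ref{SIGMA}) gives (\ref{S}) for both parities. The proof of
(\ref{MAIN}) is complete.

\medskip
Although we shall not need it, let us indicate how the form in
Ref.~\cite{N} is recovered. The entries (\ref{ABSTRACT}) do not depend on
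the basis. Numbering from zero, choose
\[
f_{2k}=\frac{2x}{T}(\ell_0+\cdots+\ell_{2k}),\qquad
f_{2k+1}=-\frac{2x}{T}(\ell_{2k}+\ell_{2k+1}).
\]
The first is $K_0$ for $N=2k+1$, so by (\ref{THREE}) it is skew
orthogonal to its predecessors. The second has integral zero, so
$\langle-F',f_{2k+1}\rangle=-2\int Ff_{2k+1}$, which gives
$\langle f_j,f_{2k+1}\rangle=4\delta_{j,2k}$ for $j\le2k$. In this basis
(\ref{ABSTRACT}) becomes Nagao's sums over skew orthogonal functions,
apart from the change of variable $x\to x^2$. His expansions in
$L_r^{(1/2)}$ follow from the Laguerre generating function, which also
gives
\[
P_{t-T}\left[xL^{(1/2)}_r(x^2/T)\e^{-x^2/2T}\right]
=(T/t)^{3/2}\chi^r\,xL^{(1/2)}_r(x^2/c)\,\e^{-x^2/2t},
\]
where $\chi=(2T-t)/t$ and $c=t(2T-t)/T$.

\section{Asymptotic Correlations}

By Brownian scaling we may choose $T=4N$. The scaling limit at the wall
then consists in keeping $s_a$ and $x_a$ fixed. The scaled variables
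$\upsilon,X$ of Ref.~\cite{N} are given by $s=2\upsilon$ and
$x^2=4X(1-s^2/T^2)$. For $\theta>0$ define
\begin{equation}
\alpha_a=\frac1\pi\int_\theta^\infty
\frac{\sin(x_a\sqrt w)\,\e^{-w\upsilon_a}}{\sqrt{w(w-\theta)}}\,\dd w,
\qquad
\beta_a=\frac1\pi\int_0^\theta
\frac{\sin(x_a\sqrt w)\,\e^{w\upsilon_a}}{\sqrt{\theta-w}}\,\dd w,
\label{AB}
\end{equation}
and write $[f,g]=f\,\partial_\theta g-g\,\partial_\theta f$. Integrals
extending to infinity are understood as improper integrals. The limit in
part (ii) is as follows.

\medskip\noindent
{\it Let $T=4N$ and let $N\to\infty$ through all integers. Uniformly for
$s_a,s_b\ge0$ and $x_a,x_b>0$ in bounded sets,}
\begin{equation}
\begin{gathered}
S_{ab}+G_{ab}\to\frac12\int_0^1[\alpha_a,\beta_b]\,\dd\theta,\\
D_{ab}\to-\frac14\int_0^1[\beta_a,\beta_b]\,\dd\theta,\qquad
I_{ab}\to-\int_1^\infty[\alpha_a,\alpha_b]\,\dd\theta.
\end{gathered}
\label{LIMIT}
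\end{equation}
{\it Consequently $\rho$ converges to the quaternion determinant with
these entries.}

\subsection{Convergence}

We start from the defining series
\[
L_j\!\left(\frac{x^2}{4N}\right)=\sum_{k\ge0}
\frac{j(j-1)\cdots(j-k+1)}{N^k}\,\frac{(-x^2/4)^k}{(k!)^2}.
\]
For $j<N$ the first fraction lies in $[0,1]$. For fixed $k$ it differs
from $(j/N)^k$ by $O(1/N)$, uniformly in $j$. So the series is bounded by
$\e^{|x|}$, and its difference from $J_0(x\sqrt{j/N})$ tends to zero,
uniformly in $j<N$ and in bounded complex $x$. Thus (\ref{K}) is
asymptotically a Riemann sum, and
\begin{equation}
K(x,y)\to K^\infty(x,y)=\frac y2\int_0^1
J_0(x\sqrt\theta)J_0(y\sqrt\theta)\,\dd\theta
\end{equation}
locally uniformly on $\mathbb{C}^2$. Also $|K|\le r\,\e^{r+r^2/8N}$ on
the set $|x|+|y|\le r$.

Define $S^\infty,D^\infty,I^\infty$ from $K^\infty$ by (\ref{S}) and
(\ref{DI}). The differences $S-S^\infty$, $D-D^\infty$ and $I-I^\infty$
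are entire functions. Let $\varepsilon_N(r)$ be the largest of their
moduli on $|x|+|y|\le r$. By the above, with Cauchy's estimate for the
derivative,
\[
\varepsilon_N(r)\to0,\qquad
\varepsilon_N(r)\le C\exp(Cr+Cr^2/N)
\]
for an absolute constant $C$. Both flows (\ref{FLOW}) are bounded by
Gaussian averages of $|f|$. So if $s_a,s_b,x_a,x_b\le L$, replacing $K$
by $K^\infty$ changes each entry of (\ref{KERNEL}) by at most
\[
\E\,\varepsilon_N\bigl(2L+\sqrt L\,(|\zeta|+|\zeta'|)\bigr),
\]
where $\zeta'$ is an independent copy of $\zeta$. This tends to zero by
dominated convergence. The limiting kernel is therefore (\ref{KERNEL})
with $K^\infty$ in place of $K$.

\subsection{Bessel Function Form}

To put this kernel in the form (\ref{LIMIT}), let
$\alpha(x)=J_0(x\sqrt\theta)$ and
$\beta(x)=-\alpha'(x)=\sqrt\theta\,J_1(x\sqrt\theta)$. Since
$\partial_\theta\beta(y)=y\alpha(y)/2$, we have
\[
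K^\infty(x,y)=\int_0^1\alpha(x)\,\partial_\theta\beta(y)\,\dd\theta,
\qquad K^\infty(0,y)=J_1(y).
\]
The term subtracted in (\ref{S}) is then
$\frac12J_0(x)J_1(y)=\frac12\int_0^1
\partial_\theta(\alpha(x)\beta(y))\,\dd\theta$. It follows that
\begin{equation}
\begin{gathered}
S^\infty=\frac12\int_0^1[\alpha(x),\beta(y)]\,\dd\theta,\qquad
D^\infty=-\frac14\int_0^1[\beta(x),\beta(y)]\,\dd\theta,\\
I^\infty=\sgn(y-x)+\int_0^1[\alpha(x),\alpha(y)]\,\dd\theta.
\end{gathered}
\label{STATIC}
\end{equation}
We use the classical integrals \cite{WAT}, valid for $x,y,z>0$,
\begin{gather}
J_0(z)=\frac2\pi\int_1^\infty\frac{\sin zu}{\sqrt{u^2-1}}\,\dd u,\qquad
J_1(z)=\frac2\pi\int_0^1\frac{u\sin zu}{\sqrt{1-u^2}}\,\dd u,
\label{MEHLER}\\
\int_0^\infty yJ_1(ky)J_0(kx)\,\dd k=\frac{1+\sgn(y-x)}{2}.
\label{WEBER}
\end{gather}
The first converges boundedly in $z$, because $(u^2-1)^{-1/2}-u^{-1}$ is
integrable. We may thus apply the flows to the sines in (\ref{MEHLER}).
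With $w=\theta u^2$ this gives $P_{s_a}\alpha(x_a)=\alpha_a$ and
$P_{-s_a}\beta(x_a)=\beta_a$, and proves (\ref{LIMIT}) for $S$ and $D$.

For $I$, rescaling $\theta$ in (\ref{STATIC}) gives
\begin{equation}
I^\infty(x,y)=-\int_1^\Lambda[\alpha(x),\alpha(y)]\,\dd\theta
+I^\infty(x\sqrt\Lambda,y\sqrt\Lambda).
\label{TAIL}
\end{equation}
The last term tends to zero as $\Lambda\to\infty$, by (\ref{WEBER}). It
is also bounded by $1$. Indeed, for even $N$, de Bruijn's formula for
$f_1,\dots,f_N,\delta_x,\delta_y$ and (\ref{SCHUR}) show that
\[
I(x,y)=\sgn(y-x)\;\E\prod_{j=1}^N\sgn(x-Y_j(T))\sgn(y-Y_j(T)).
\]
Applying $P_{s_a}\otimes P_{s_b}$ to (\ref{TAIL}) and letting
$\Lambda\to\infty$ completes the proof of (\ref{LIMIT}).

To compare with Ref.~\cite[\S 4]{N}, put $w=\theta\eta$ and
$x=2\sqrt X$, and use $J_{1/2}(z)=\sqrt{2/\pi z}\,\sin z$. The asymptotic
forms of $\bar S,\bar D,\bar I$ given there are $2(x_ax_b)^{-1/2}$ times
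our limits of $S_{ab},D_{ab},I_{ab}$, multiplied respectively by
$N,N^{3/2},N^{1/2}$. By (\ref{GAUGE}), these factors produce exactly the
Jacobian $\prod_a(2N/x_a)$ from $x$ to the variable $X/N$ used there.

\subsection{The Two Ends of the Crossover}

When all $\upsilon_a=0$, the limiting kernel is (\ref{STATIC}). This is
the class $CI$ kernel: by (\ref{MODEL}), the $Y_j(T)^2/T$ form the
Laguerre orthogonal ensemble with weight $\e^{-z/2}$.

In the limiting kernel, now let $\upsilon_a=\upsilon+\upsilon_a'$, with
$\upsilon\to\infty$ and $\upsilon_a',x_a$ fixed. Substitute
$w=\theta\pm r$ in (\ref{AB}), differentiate under the integral sign, and
use $\int_0^\infty\e^{-r\upsilon}r^{-1/2}\dd r=\sqrt{\pi/\upsilon}$. This
gives
\begin{align*}
\sqrt{\pi\upsilon}\,\e^{\theta\upsilon_a}
\,(\alpha_a,\,-\upsilon^{-1}\partial_\theta\alpha_a)
&\to\theta^{-1/2}\sin(x_a\sqrt\theta)\,(1,1),\\
\sqrt{\pi\upsilon}\,\e^{-\theta\upsilon_a}
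\,(\beta_a,\,\upsilon^{-1}\partial_\theta\beta_a)
&\to\sin(x_a\sqrt\theta)\,(1,1).
\end{align*}
The left sides are bounded uniformly in $\theta>0$, because
$w^{-1/2}\sin(x\sqrt w)$ and its derivative are bounded and
$|\partial_w\sin(x\sqrt w)|\le x/(2\sqrt w)$. Hence
$D_{ab}=O(\e^{2\upsilon}/\upsilon)$ and
$I_{ab}=O(\e^{-2\upsilon}/\upsilon)$. Both drop out by (\ref{GAUGE}) with
$\lambda=\e^{-2\upsilon}$, and we are left with
\begin{equation}
\lim_{\upsilon\to\infty}\lim_{N\to\infty}\rho
=\det\left[\frac2\pi\int_0^1\sin kx_a\,\sin kx_b\;
\e^{k^2(s_b-s_a)/2}\,\dd k-G_{ab}\right].
\end{equation}
These are the stationary class $C$ correlations. The crossover thus takes
place on the time scale $T/N$ before $T$. In this sense it is
discontinuous in the variable $t/T$ when $N\to\infty$.

\section{Bogoliubov-deGennes Matrix Model}

The class $C$ Hamiltonians form the Euclidean space
\begin{equation}
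\mathcal{E}=\left\{H=\begin{pmatrix}a&b\\b^\dagger&-a^{\rm T}
\end{pmatrix}:\ a=a^\dagger,\ b=b^{\rm T}\right\},\qquad
|H|^2=\frac12\Tr H^2,
\end{equation}
where $a$ and $b$ are complex $N\times N$ matrices. Class $CI$ is the
subspace on which $a$ and $b$ are real. We take two standard facts from
Ref.~\cite{AZ}. First, the compact symplectic group acts isometrically on
$\mathcal{E}$ by conjugation, and brings every $H$ to the form
${\rm diag}(\omega,-\omega)$ with $\omega$ in the closure of $W$. Second,
for a standard Gaussian element $H_{CI}$ of class $CI$, the density of
$\omega$ is proportional to $h(\omega)\e^{-|\omega|^2/2}$.

Let $\mathcal{B}$ be a standard Brownian motion in $\mathcal{E}$,
independent of $H_{CI}$. The parametric matrix model is
\begin{equation}
H(\tau)=\e^{-\tau}\left[H_{CI}
+\mathcal{B}\!\left(\frac{\e^{2\tau}-1}{2}\right)\right],\qquad\tau\ge0.
\label{OU}
\end{equation}
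Its transition density from $H'$ to $H$ is proportional to
$\exp\{-\Tr(H-\e^{-\tau}H')^2/2(1-\e^{-2\tau})\}$, as in Ref.~\cite{N}.
Let $\omega(\tau)$ denote its positive eigenvalues. Part (iii) is the
following statement.

\medskip\noindent
{\it For every $N\ge1$, the processes on $0<t\le T$}
\begin{equation}
Y(t)\quad\mbox{\it and}\quad
\sqrt{\frac{t(2T-t)}{T}}\;\omega\!\left(\frac12\log\frac{2T-t}{t}\right)
\label{EQUIV}
\end{equation}
{\it have the same finite dimensional distributions.}

\medskip
We first find the transition density of the eigenvalues of
$H+\mathcal{B}(r)$. It is known \cite{GRA,KT04}, and we derive it by
Dyson's perturbation argument \cite{DYB}. Let $\phi$ be an invariant
polynomial on $\mathcal{E}$, that is, a symmetric polynomial in the
$\omega_j^2$. Starting from ${\rm diag}(\omega,-\omega)$ with
$\omega\in W$, move a distance $\epsilon$ along the real or imaginary
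part of one off-diagonal entry. Only $2\times2$ blocks are involved. To
second order, for $j<k$,
\begin{itemize}
\item $a_{jk}$ shifts $\omega_j$ and $-\omega_k$ by
$\epsilon^2/2(\omega_j-\omega_k)$;
\item $b_{jk}$ shifts $\omega_j$ and $\omega_k$ by
$\epsilon^2/2(\omega_j+\omega_k)$;
\item $b_{jj}$ shifts $\omega_j$ by $\epsilon^2/2\omega_j$.
\end{itemize}
Adding the second derivatives in all directions, we get
\begin{equation}
\Delta_{\mathcal{E}}\phi=\Delta_\omega\phi+2\nabla\log h\cdot\nabla\phi
=h^{-1}\Delta_\omega(h\phi).
\end{equation}
Here $\Delta_\omega h=0$, because $h$ has the least degree among nonzero
polynomials which are antisymmetric and odd in each variable. On
polynomials the heat semigroup is a terminating exponential series.
Therefore
\[
\E\,\phi(H+\mathcal{B}(r))=h^{-1}\e^{r\Delta_\omega/2}(h\phi)
=\int_W\frac{h(\omega')}{h(\omega)}\det[p_r(\omega_j,\omega'_k)]\,
\phi(\omega')\,\dd\omega',
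\]
where we folded the Gaussian integral over $\mathbb{R}^N$ onto $W$.
Measures with Gaussian tails are determined by their moments. So the
eigenvalues form a Markov process with transition density
$h(\omega')\det[p_r(\omega_j,\omega'_k)]/h(\omega)$.

The rest is Brownian time inversion, as in Katori's Lemma 2.1
\cite{KAT}. By scaling take $T=1$. For $0<t_1<\cdots<t_M=1$, let $\xi^m$
be the positive eigenvalues of $H_{CI}+\mathcal{B}(1/t_m-1)$. The factors
$h$ telescope, so the joint density is proportional to
\begin{equation}
h(\xi^1)\,\e^{-|\xi^M|^2/2}\prod_{m=1}^{M-1}
\det\left[p_{1/t_m-1/t_{m+1}}(\xi^m_j,\xi^{m+1}_k)\right].
\label{XI}
\end{equation}
Substitute $\xi^m=x^m/t_m$ and use the Gaussian identity
\[
p_{1/t-1/t'}(x/t,\,y/t')
=\sqrt{tt'}\;\e^{-x^2/2t+y^2/2t'}\,p_{t'-t}(x,y),\qquad t<t'.
\]
The exponentials telescope as well, and (\ref{XI}) becomes
(\ref{MODEL}). Thus $Y(t)$ is distributed, as a process, like the
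positive spectrum of $t[H_{CI}+\mathcal{B}(1/t-1)]$. By (\ref{OU}) this
matrix equals $t\e^\tau H(\tau)$ with $\e^{2\tau}=(2-t)/t$, which proves
(\ref{EQUIV}). In particular, (\ref{MAIN}) and (\ref{LIMIT}) also give
the dynamical correlations of the matrix model.

\section{Conclusion}

We have proved Nagao's quaternion determinant formula, its scaling limit
at the wall, and the equivalence with the Bogoliubov-deGennes matrix
model, for both parities of $N$. The kernel is generated by the single
function (\ref{S}) under the heat flow, so that its asymptotics reduce to
one Riemann sum. The computation of this function rests on the identity
$U'=xU$, which is special to the present model. We have not treated the
generalized meanders of Ref.~\cite{KT07} or the walk on the lattice.

\end{document}
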